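# A short proof of Fisher contraction under orthogonally invariant observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a shifted random matrix $X+v$ observed through a channel that ignores left rotations. When the law of $X$ is also $O(d)$-invariant, Pierquin, Bellet, Tommasi and Boussard proved a dimension-dependent bound on the Fisher information about $v$. We give a simpler proof, with the same hypotheses and constants. A matrix form of the radial Laplacian formula shows that the score of the observation is the conditional expectation of each of two explicit variables, one odd in $X$ and one even. Averaging the two, as in Blachman's proof of Stam's inequality, gives the theorem. The same computation shows that $\|v\|_F^2$ may be replaced by $2\|v\|_{\rm op}^2$, which gives the correct order for Gaussian noise.

## 1. Introduction

Fix integers $d\ge2$ and $k\ge1$, a random matrix $X\in\mathbb R^{d\times k}$ and a shift $v\in\mathbb R^{d\times k}$. An *invariant release* $f(X+v)$ is a draw from $K(\cdot\mid X+v)$, where the Markov kernel $K$ satisfies $K(\cdot\mid Uy)=K(\cdot\mid y)$ for all $U\in O(d)$. The Gram matrix of $X+v$ is one example. Another is the synthetic dataset $Z(X+v)$, with $Z$ an independent standard Gaussian matrix.

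For Gaussian noise and $k=1$, the Fisher information of the norm was studied by Idier and Collewet (2014). Pierquin et al. (2026b, Theorem 5.1) treat Gaussian Gram matrices through Hermite coefficients. The main result of Pierquin et al. (2026a), their Theorem 4, covers general invariant noise, and we restate it as Theorem 3 below.

The only earlier proof of the general theorem that we know is theirs. Starting from the conditional score identity, it uses five further steps:

1. a reduction to the Gram matrix;
2. a variational formula over test variables $F$;
3. a Bessel-type inequality for the first- and second-order coefficients of $F$;
4. relations between these coefficients, obtained by a change of measure along rotations;
5. a bound on the sum of their squared norms, through Minkowski's inequality and Lagrange's identity.

Our question is: *can the bound be read directly from the score?* It can, because invariance gives a single linear identity that holds for all events at once, and hence a second formula for the score. The five steps above are replaced by one use of the product rule, the expansion of one square, and a weighted average of two orthogonal variables.

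We take from Pierquin et al. (2026a) the second-order score, the parity observation, and the idea that infinitesimal rotations link first-order to second-order terms. Averaging two representations of a score is the device by which Blachman (1965) proved the inequality of Stam (1959). Our contribution is the explicit second representation that makes this device apply. No result from these papers is used in our proofs, which are given in full in the Appendix.

## 2. Setting and notation

Let $X$ have a $C^2$ density $p$. Rows are indexed by $i,j$ and columns by $a,b$, and $\partial_{ia}$ is the derivative in entry $(i,a)$. For matrices and four-index arrays alike, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|_F$ is its norm. The first- and second-order scores of the noise are

$$S=-\frac{\nabla p(X)}{p(X)},\qquad T=\frac{\nabla^2p(X)}{p(X)}=S\otimes S-DS.$$

The constants of the theorem are the top eigenvalues of $\mathbb E[S\otimes S]$ and $\mathbb E[T\otimes T]$:

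$$L=\sup_{\|H\|_F=1}\mathbb E[\langle S,H\rangle^2],\qquad R=\sup_{\|B\|_F=1}\mathbb E[\langle T,B\rangle^2].$$

We assume $0<L<\infty$ and $R<\infty$, and set $\lambda=R/L$.

Let $Q_\theta$ be the law of $f(X+\theta)$, with density $q_\theta$ against a fixed reference measure, and let $Y=f(X+v)$. The score and the Fisher information in a direction $H\in\mathbb R^{d\times k}$ are

$$s=\partial_t\big|_{t=0}\log q_{v+tH}(Y),\qquad I_f(v)[H]=\mathbb E[s^2].$$

Our only analytic tool is differentiation under the integral. The resulting identities are classical (see, for example, Louis, 1982) and do not use invariance.

**Proposition 1** (Differentiation under the integral). *For any Markov kernel $K$ and any event $C$, the function $m(\theta)=Q_\theta(C)$ is twice continuously differentiable, with*

$$\nabla m(v)=\mathbb E[\mathbf 1_C(Y)\,S],\qquad \nabla^2m(v)=\mathbb E[\mathbf 1_C(Y)\,T].$$

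*Moreover, $s=\mathbb E[\langle S,H\rangle\mid Y]$.*

## 3. Bounding the information in $f(X+v)$ when $X$ is invariant

A radial function $m(\theta)=h(\rho)$ on $\mathbb R^d$, with $\rho=\|\theta\|$, satisfies $(d-1)h'/\rho=\Delta m-h''$. Its first derivative is therefore a combination of second derivatives, divided by $d-1$. The same holds for matrices.

**Proposition 2** (Radial Laplacian formula for matrices). *For $v,H\in\mathbb R^{d\times k}$, define*

$$B_{ia,jb}=\delta_{ij}(v^\top H)_{ab}-v_{ja}H_{ib}.$$

*Every $C^2$ function $m:\mathbb R^{d\times k}\to\mathbb R$ with $m(U\theta)=m(\theta)$ for all $U\in O(d)$ and all $\theta$ satisfies*

$$(d-1)\langle\nabla m(v),H\rangle=\langle\nabla^2m(v),B\rangle.\tag{1}$$

*Furthermore,*

$$\|B\|_F^2=(d-2)\|v^\top H\|_F^2+\|v\|_F^2\|H\|_F^2.\tag{2}$$

When the noise and the release are invariant, (1) applies to $m(\theta)=Q_\theta(C)$ for every event $C$, always with the same $B$. Proposition 1 then gives two formulas for the score:

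$$s=\mathbb E\big[\langle S,H\rangle\mid Y\big]=\mathbb E\Big[\frac{\langle T,B\rangle}{d-1}\,\Big|\,Y\Big].$$

The first variable is odd in $X$ and the second is even, so they are orthogonal. Their best weighted average gives the theorem.

**Theorem 3** (Fisher contraction; Pierquin et al., 2026a, Theorem 4). *Let $d\ge2$, and let $X$ have an $O(d)$-invariant $C^2$ density with $0<L<\infty$ and $R<\infty$. For every invariant release $f$ and all $v,H\in\mathbb R^{d\times k}$,*

$$I_f(v)[H]\le L\,\frac{\lambda r}{\lambda r+d-1}\,\|H\|_F^2\tag{3}$$

*holds with $r=\|v\|_F^2$.*

The proof, in Appendix A.3, also gives (3) with $r=2\|v\|_{\rm op}^2$. This version does not appear in the original paper.

To compare the two arguments, let $A_{ij}=e_ie_j^\top-e_je_i^\top$. Then $B=\sum_{i<j}(A_{ij}v)\otimes(A_{ij}H)$, so (1) is a linear combination of the relations in Lemma 10 of Pierquin et al. (2026a). They take squared norms before summing, which leaves a nonlinear inequality to be controlled for each test variable. Summing first keeps the relation linear. The test variable then drops out, and the only norm left is computed exactly in (2).

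## 4. Application to Gaussian noise and synthetic data release

For standard Gaussian noise, $X+v$ carries information $\|H\|_F^2$ in direction $H$. The worst-case contraction coefficient $\eta(v)$ is thus the supremum of $I_f(v)[H]$ over invariant releases $f$ and unit directions $H$. The operator-norm version of (3) determines it within a factor $2d/(d-1)$, for every $k$.

**Corollary 4** (Gaussian contraction coefficient). *If $X$ has independent $\mathcal N(0,1)$ entries and $\sigma=\|v\|_{\rm op}$, then*

$$\frac{2\sigma^2}{2\sigma^2+d}\le\eta(v)\le\frac{4\sigma^2}{4\sigma^2+d-1}.$$

The lower bound is that of Idier and Collewet (2014), applied along the top singular direction. For $k=d$ and $v=I_d$, the Frobenius bound is $2d/(3d-1)$, which stays above $2/3$, whereas Corollary 4 gives $4/(d+3)$. The upper bound applies in particular to the synthetic dataset $Z(X+v)$, whatever the number of rows of $Z$.

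## 5. Bounding the information when the noise is not invariant

The argument also recovers the additive extension of Pierquin et al. (2026a, Theorem 8), by letting $B$ be random.

**Corollary 5** (Additive non-invariant noise). *Let $X$ and $f$ be as in Theorem 3, and let $\xi$ be an independent square-integrable random matrix. The Fisher information of $f(X+\xi+v)$ satisfies (3) with $r=\mathbb E\|v+\xi\|_F^2$.*

## 6. Conclusion

Fisher contraction under invariant observations is an inequality of Stam type: one score has two orthogonal representations. The factor $d-1$ is the one in the radial Laplacian. This gives the theorem of Pierquin et al. (2026a) at full strength, together with an operator-norm version.

## A. Proofs

Sections A.1–A.3 contain the whole proof of the main theorem.

### A.1. Proof of Proposition 1

The gradient of a $C^1$ function vanishes almost everywhere on its zero set, so $\nabla p$ and $\nabla^2p$ vanish almost everywhere on $\{p=0\}$. Hence $\int\|\nabla p\|_F=\mathbb E\|S\|_F$ and $\int\|\nabla^2p\|_F=\mathbb E\|T\|_F$, and both are finite because $L,R<\infty$.

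Translation is continuous in $L^1$. So for $g=p$ or $g=\partial_{ia}p$, as $t\to0$,

$$\frac{g(\cdot-tH)-g}{t}=-\int_0^1\langle\nabla g(\cdot-utH),H\rangle\,du\longrightarrow-\langle\nabla g,H\rangle\quad\text{in }L^1.$$

Since $0\le K\le1$, we may therefore differentiate $m(\theta)=\int K(C\mid y)\,p(y-\theta)\,dy$ twice under the integral, and the derivatives are continuous. Substituting $y=x+v$ gives the two formulas.

The convergence is uniform in $C$. For the first derivative, this says that $(q_{v+tH}-q_v)/t$ tends to $q_v\,\mathbb E[\langle S,H\rangle\mid Y=\cdot\,]$ in $L^1$. A pointwise derivative agrees almost everywhere with this limit, and dividing by $q_v$ gives the formula for $s$. ∎

### A.2. Proof of Proposition 2

Rotating rows $i$ and $j$ of $\theta$ leaves $m$ unchanged. Differentiating in the angle gives, for all $\theta$,

$$\sum_a\theta_{ia}\,\partial_{ja}m=\sum_a\theta_{ja}\,\partial_{ia}m,$$

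which also holds trivially for $i=j$. Apply $H_{ib}\partial_{jb}$ to both sides, sum over $i,j,b$, and set $\theta=v$. By the product rule,

$$\langle\nabla m,H\rangle+\sum_{j,a,b}(v^\top H)_{ab}\,\partial_{ja}\partial_{jb}m
=d\,\langle\nabla m,H\rangle+\sum_{i,j,a,b}v_{ja}H_{ib}\,\partial_{ia}\partial_{jb}m.$$

This is (1). For (2), expand the square:

$$\sum_{i,j,a,b}\big(\delta_{ij}(v^\top H)_{ab}-v_{ja}H_{ib}\big)^2
=d\|v^\top H\|_F^2-2\|v^\top H\|_F^2+\|v\|_F^2\|H\|_F^2.\qquad∎$$

### A.3. Proof of Theorem 3

Put $s_1=\langle S,H\rangle$ and $s_2=\langle T,B\rangle/(d-1)$. For any event $C$, the function $m(\theta)=Q_\theta(C)$ is invariant, because $X+U\theta$ has the law of $U(X+\theta)$ and $K$ is invariant. By (1) and Proposition 1,

$$\mathbb E[\mathbf 1_C(Y)\,s_1]=\mathbb E[\mathbf 1_C(Y)\,s_2].\tag{4}$$

As $C$ is arbitrary, $s=\mathbb E[s_1\mid Y]=\mathbb E[s_2\mid Y]$.

Since $-I_d\in O(d)$, the density $p$ is even. So $s_1$ is odd in $X$, $s_2$ is even, and $\mathbb E[s_1s_2]=0$. By (2) and $\|v^\top H\|_F\le\|v\|_F\|H\|_F$,

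$$\|B\|_F^2\le(d-1)\,r\,\|H\|_F^2.\tag{5}$$

Set $c=\lambda r/(d-1)$. The definitions of $L$ and $R$ give $\mathbb E[s_1^2]\le L\|H\|_F^2$ and $\mathbb E[s_2^2]\le cL\|H\|_F^2$. Finally, $s$ is the conditional expectation of $(cs_1+s_2)/(c+1)$, so Jensen's inequality gives

$$I_f(v)[H]\le\frac{c^2\,\mathbb E[s_1^2]+\mathbb E[s_2^2]}{(c+1)^2}\le L\,\frac{c}{c+1}\,\|H\|_F^2.$$

This is (3). ∎

**Remark** (Operator norm). The value of $r$ enters only through (5). Inserting $\|v^\top H\|_F\le\|v\|_{\rm op}\|H\|_F$ and $\|v\|_F^2\le d\|v\|_{\rm op}^2$ in (2) proves (5), and hence (3), with $r=2\|v\|_{\rm op}^2$.

### A.4. Proof of Corollary 4

Here $S=X$ and $T=X\otimes X-I$, so $L=1$ and $R=2$. The upper bound is (3) with $r=2\sigma^2$.

For the lower bound, choose unit vectors $u,e$ with $ve=\sigma u$, and let $G=Xe\sim\mathcal N(0,I_d)$. Take $H=ue^\top$ and the invariant release $Y=\|(X+v)e\|^2=\|G+\sigma u\|^2$. Then $\operatorname{Var}(Y)=2d+4\sigma^2$. By Proposition 1, $\operatorname{Cov}(Y,s)=\operatorname{Cov}(Y,\langle G,u\rangle)=2\sigma$. The Cauchy–Schwarz inequality gives $\mathbb E[s^2]\ge4\sigma^2/(2d+4\sigma^2)$. ∎

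### A.5. Proof of Corollary 5

Let $Y=f(X+\xi+v)$, and define $s_1,s_2$ as in A.3, with $v+\xi$ replacing $v$ in $B$. Conditioning on $\xi$ gives $\mathbb E[s_2^2]\le Rr\|H\|_F^2/(d-1)$, the orthogonality $\mathbb E[s_1s_2]=0$, and (4). Proposition 1, applied to the kernel $y\mapsto\mathbb E_\xi K(\cdot\mid y+\xi)$, gives $s=\mathbb E[s_1\mid Y]$. The last display of A.3 now applies unchanged. ∎
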